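\documentclass[11pt]{article}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\ty}{\tilde{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Last-Iterate Primal-Dual Rates for Semidefinite Programming\\ with Spectral Bundling}
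\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Spectral bundle methods solve large semidefinite programs (SDPs) with fixed parameters, which makes them easy to warm-start.
However, their guarantees lose a square root on the primal side: under strong duality, the known bound for reaching an iterate with infeasibility and duality gap $\varepsilon$ is $\cO(1/\varepsilon^6)$ iterations.
We remove this loss for the USBS algorithm of Angell and McCallum, without changing the algorithm or averaging its iterates.
For any bundle size and proximal parameter, every iterate after the first $o(1/\varepsilon^3)$ is $\varepsilon$-accurate in all primal and dual measures.
The bound becomes $o(1/\varepsilon)$ when the number of computed eigenvectors reaches the nullity of the optimal dual slack.
Neither result needs Slater's condition, strict complementarity, or unique or bounded solutions, and a polynomial bound survives when strong duality fails.
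We also show that under strict complementarity the exact complexity for general bundle sizes is $\Theta(1/\varepsilon^2)$, which refutes a faster rate stated in the original analysis.
\end{abstract}

\section{Introduction}

Semidefinite programs arising in combinatorial optimization are often too large for any method that factors or stores a dense matrix variable.
Spectral bundle methods~\cite{HR,HK} avoid both operations.
They minimize a penalized dual objective using a few extreme eigenvectors per iteration, and they obtain a primal matrix from each subproblem.
Angell and McCallum~\cite{AM} developed this approach into Unified Spectral Bundling with Sketching (USBS), which handles equality and inequality constraints together.
Its parameters depend on neither the iteration counter nor the target accuracy, so it can be restarted from the solution of a nearby problem.

In applications it is the primal matrix that gets rounded to a cut, an assignment, or a clustering.
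Yet the primal guarantees are much weaker than the dual ones.
The analyses in~\cite{AM,DG} first drive the dual objective gap below $\varepsilon$ in $\cO(1/\varepsilon^3)$ iterations, and then bound the primal infeasibility and the duality gap by $\sqrt{\varepsilon}$.
Primal accuracy $\varepsilon$ therefore costs $\cO(1/\varepsilon^6)$ iterations.

Two remedies have been proposed for methods with fixed parameters.
Liao and Zheng~\cite{BALA} obtain $\cO(1/\varepsilon^3)$ for an \emph{average} of the primal iterates of equality-constrained problems, while their bound for the iterates themselves remains $\cO(1/\varepsilon^6)$.
The main theorem of~\cite{AM} states that the square root disappears under Slater's condition and dual uniqueness.
As we will see, these two assumptions are unnecessary for the $\cO(1/\varepsilon^3)$ rate of that theorem and insufficient for its $\cO(1/\varepsilon)$ rate.

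\paragraph{Contributions.}
We analyze USBS through a computable residual that controls all primal and dual errors linearly.
Our main technical result is that this residual is monotone up to a constant factor along the entire run.
It yields the last-iterate rates in Table~\ref{tab:rates}.
Under strong duality the exponent drops from $6$ to below $3$, and with enough eigenvectors it drops below $1$ without strict complementarity.
The constants in these rates are exponential in the number of constraints, so we also prove an explicit dimension-free bound of order $1/\varepsilon^3$ on the \emph{total number} of inaccurate iterates.
Finally, for every choice of parameters we construct a well-posed SDP on which the primal errors decay no faster than $1/\sqrt{t}$.

\begin{table}[t]
\centering
\caption{Iterations of a fixed-parameter spectral bundle method until the primal and dual errors of the iterates are all at most $\varepsilon$. The exponent $\delta>0$ depends on the instance.}
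\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
Assumptions & Previous bound~\cite{AM,DG,BALA} & This work\\
\midrule
strong duality & $\cO(1/\varepsilon^6)$ & $\cO(1/\varepsilon^{3-\delta})$\\
strong duality, $k_c\ge$ dual nullity & $\cO(1/\varepsilon^6)$ & $\cO(1/\varepsilon^{1-\delta})$\\
strict complementarity & $\cO(1/\varepsilon^2)$ & matching lower bound\\
only a primal solution & none & polynomial in $1/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Semidefinite Programming}

We use the notation of~\cite{AM}.
The data are $C\in\SS^n$, a linear map $\cA:\SS^n\to\RR^m$ with $(\cA X)_i=\langle A_i,X\rangle$, a vector $b\in\RR^m$, and a set $\cI$ of inequality indices with complement $\cI'$.
Let
\[
\rN:=\{\nu\in\RR^m:\nu_\cI\ge0,\ \nu_{\cI'}=0\},\qquad \cK:=b-\rN,\qquad \cY:=\{y\in\RR^m:y_\cI\ge0\}.
\]
(The slack $\nu_\cI$ is printed with the opposite sign in~\cite{AM}. Ours is the sign that gives the projected dual update stated there.)
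The primal and dual problems are
\begin{align}
&\max\ \langle C,X\rangle\quad\text{s.t.}\quad \cA X\in\cK,\ X\succeq0,\tag{P}\label{eq:P}\\
&\min\ \langle b,y\rangle\quad\ \ \text{s.t.}\quad C-\cA^*y\preceq0,\ y\in\cY.\tag{D}\label{eq:D}
\end{align}
Our only standing assumption is that~\eqref{eq:P} has an optimal solution $X_\star$, whose value we call $p_\star$.
Let $\cY_\star$ be the set of dual feasible points with value $p_\star$.
We say that \emph{strong duality} holds if $\cY_\star\neq\emptyset$, and in that case we define the \emph{dual nullity}
\[
r_\star:=\max_{y\in\cY_\star}\ \dim\ker(C-\cA^*y).
\]
\emph{Strict complementarity} means that $\rank(X)+\rank(C-\cA^*y)=n$ for some primal solution $X$ and some $y\in\cY_\star$.

Unlike~\cite{AM,DG}, we do not require compact solution sets.
This matters for the quadratic assignment relaxation solved in~\cite{AM}: its equality constraints are linearly dependent, so its dual solution set is empty or unbounded.

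\subsection{Unified Spectral Bundling}

Fix $\alpha>\tr(X_\star)$ and let $\cX:=\{X\succeq0:\tr(X)\le\alpha\}$.
USBS minimizes
\[
f(y):=\langle b,y\rangle+\alpha\Lambda(y)\quad\text{over }y\in\cY,\qquad\text{where}\quad\Lambda(y):=\max\{\lambda_{\max}(C-\cA^*y),0\}.
\]
The infimum is $p_\star$ and the set of minimizers is $\cY_\star$ (Appendix~\ref{app:pen}).
Each pair $(X,\nu)\in\cX\times\rN$ defines an affine minorant of $f$ on $\cY$,
\[
\ell_{X,\nu}(y):=\langle C,X\rangle+\langle b-\nu-\cA X,y\rangle .
\]

\paragraph{The iteration.}
The parameters are $\rho>0$, $\beta\in(0,1)$, $k_c\ge1$ and $k_p\ge0$.
The state consists of a center $y_t\in\cY$, a matrix $\bar X_t\in\cX$, and a matrix $V_t$ with $k_c+k_p$ orthonormal columns.
The initial state is arbitrary.
The model is $\hat f_t:=\sup\{\ell_{X,\nu}:(X,\nu)\in\widehat\cX_t\times\rN\}$, where
\[
\widehat\cX_t:=\{\eta\bar X_t+V_tSV_t^\top:\ \eta\ge0,\ S\succeq0,\ \eta\tr(\bar X_t)+\tr(S)\le\alpha\}.
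\]
With $\psi_t(X,\nu):=\ell_{X,\nu}(y_t)-\frac1{2\rho}\|b-\nu-\cA X\|^2$, iteration $t$ computes
\[
(X_{t+1},\nu_{t+1})\in\argmax_{\widehat\cX_t\times\rN}\psi_t,\qquad
s_{t+1}:=b-\nu_{t+1}-\cA X_{t+1},\qquad
\ty_{t+1}:=y_t-\frac1\rho s_{t+1}.
\]
It is a \emph{descent step}, with $y_{t+1}=\ty_{t+1}$, if
\begin{equation}\label{eq:test}
f(y_t)-f(\ty_{t+1})\ge\beta\big(f(y_t)-\hat f_t(\ty_{t+1})\big).
\end{equation}
Otherwise it is a \emph{null step}, with $y_{t+1}=y_t$.

\paragraph{The model update.}
Write $X_{t+1}=\eta\bar X_t+V_tSV_t^\top$.
Let the columns of $Q$ be $k_p$ leading eigenvectors of $S$, and let $S'$ be $S$ with those eigenpairs removed.
Then $\bar X_{t+1}=\eta\bar X_t+V_tS'V_t^\top$.
The range of $V_{t+1}$ contains the columns of $V_tQ$ and $k_c$ leading eigenvectors of $C-\cA^*\ty_{t+1}$, which we call the \emph{current eigenvectors}.
As in the analysis of~\cite{AM}, subproblems and eigenvectors are computed exactly.

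\paragraph{The known guarantee.}
Theorem~3.1 of~\cite{AM} assumes strong duality, compact solution sets, and that $\alpha$ is at least twice the trace of every primal solution.
It gives dual suboptimality and dual infeasibility $\varepsilon$, together with primal infeasibility and duality gap $\sqrt\varepsilon$, by some iteration $\cO(1/\varepsilon^3)$.
Under strict complementarity the bound is $\cO(1/\varepsilon)$.
Its final clause replaces $\sqrt\varepsilon$ by $\varepsilon$ when Slater's condition holds and the dual solution is unique.

\section{Primal-Dual Convergence}

In this section we introduce the residual on which the analysis rests, and then state the resulting rates.
Throughout, $\Delta_t:=f(y_t)-p_\star$ and
\[
\cE_t:=\max\big\{\Delta_t,\ \dist(\cA X_t,\cK),\ \Lambda(y_t),\ |\langle b,y_t\rangle-\langle C,X_t\rangle|\big\}.
\]
Constants in $\cO(\cdot)$ may depend on the data, the parameters and the initialization, but not on $\varepsilon$ or $t$.

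\subsection{The Residual}

Define the proximal gap of the model and the associated \emph{residual} by
\[
w_t:=f(y_t)-\psi_t(X_{t+1},\nu_{t+1})\ge0,\qquad \sigma_t:=\sqrt{2\rho w_t}.
\]
The gap $w_t$ is a standard quantity in the analysis of bundle methods~\cite{Kiwiel,DR,DiazG}, and Lin and Zhang~\cite{LinZ} interpret $\sigma_t$ as a nonsmooth gradient norm.
It depends on $X_{t+1}$ only through $\langle C,X_{t+1}\rangle$ and $\cA X_{t+1}$, so it is available when the primal matrix is sketched.

\paragraph{Where the square root comes from.}
While the centers stay bounded, $\cE_{t+1}=\cO(\sigma_t)$.
Earlier analyses in effect estimate $\sigma_t^2=\cO(\Delta_t)$ at descent steps, which charges a single step with the whole remaining dual gap.
We count the iterations with a large residual directly.

\paragraph{Keeping the residual small.}
Counting alone does not control the last iterate, because the one-step estimate allows $\sigma_t$ to grow by a constant factor at every descent step.
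We show that these increases cannot accumulate (Lemma~\ref{lem:mono}):
\begin{equation}\label{eq:mono}
\sigma_t\le K\sigma_\tau\quad\text{for all }t\ge\tau\ge0,\qquad K:=\sqrt3\,(200/\beta^2)^{3m+1}.
\end{equation}
The reason is geometric.
Seen from the current center, the last centers at which the residual was below well-separated thresholds lie in directions that are nearly orthogonal or obtuse to one another.
There is room for only $3m$ such directions in $\RR^m$.

\subsection{Convergence Rate}

Under strong duality, let $y_\star$ be the point of $\cY_\star$ nearest to $y_0$.
All centers then lie in
\begin{equation}\label{eq:ball}
\cD:=\{y\in\cY:\|y-y_\star\|\le D\},\qquad D^2:=\|y_0-y_\star\|^2+\frac{2\Delta_0}{\rho\beta}.
\end{equation}
We call $q\ge2$ a \emph{growth order} if $\dist^q(y,\cY_\star)=\cO(f(y)-p_\star)$ on $\cD$.
With or without strong duality, we call $a\ge0$ an \emph{attainment order} if for each $\varepsilon\in(0,1]$ some $y\in\cY$ has $f(y)\le p_\star+\varepsilon$ and $\|y\|=\cO(\varepsilon^{-a})$.
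These are not extra assumptions: by Lemma~\ref{lem:growth}, both orders exist in the settings where they are defined, and $q=2$ is valid under strict complementarity.
Any number larger than a growth order is again a growth order.

\begin{theorem}\label{thm:main}
Suppose~\eqref{eq:P} has an optimal solution $X_\star$.
Fix any $\rho>0$, $\beta\in(0,1)$, $k_c\ge1$, $k_p\ge0$, $\alpha>\tr(X_\star)$, and any initialization.
For each $\varepsilon\in(0,1]$, the iterates $X_t\succeq0$ and $y_t\in\cY$ of USBS satisfy
\begin{align*}
\text{penalized dual optimality: }& f(y_t)-p_\star\le\varepsilon,\\
\text{primal feasibility: }& \dist(\cA X_t,\cK)\le\varepsilon,\\
\text{dual feasibility: }& \lambda_{\max}(C-\cA^*y_t)\le\varepsilon,\\
\text{primal-dual optimality: }& |\langle b,y_t\rangle-\langle C,X_t\rangle|\le\varepsilon
\end{align*}
at every iteration $t\ge T(\varepsilon)$, where $T(\varepsilon)$ is bounded as follows.
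\begin{enumerate}
\item[(i)] If strong duality holds, then $T(\varepsilon)=\cO(1/\varepsilon^{3-\delta})$, with $\delta=1/(q-1)$ for any growth order $q$.
\item[(ii)] If in addition $k_c\ge r_\star$, then $T(\varepsilon)=\cO(1/\varepsilon^{1-\delta})$, with $\delta=1/(q-1)$ for any growth order $q>2$.
\item[(iii)] With no assumption on~\eqref{eq:D}, $T(\varepsilon)=\cO(1/\varepsilon^{3+4a})$ for any attainment order $a$. Moreover, primal feasibility holds for all $t\ge\cO(1/\varepsilon^4)$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:main}.
Under strong duality it also gives $\Delta_t+\Lambda(y_t)=\cO(\sigma_t^{1+\delta})$.
In particular, the $\cO(1/t)$ rate of~\cite{AM} for the two dual measures under strict complementarity is retained.

\paragraph{Dimension-free constants and warm starts.}
The constants in Theorem~\ref{thm:main} involve $K$.
This factor is not needed under strong duality if, as in~\cite{AM}, one asks only for accuracy by some iteration.
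In fact almost every iteration is accurate, and the test $\sigma_t\le\varepsilon$ certifies it.

\begin{theorem}\label{thm:count}
In the setting of Theorem~\ref{thm:main}, suppose strong duality holds, and let $\bar\sigma^2:=\max\{\sigma_0^2,6\rho\Delta_0/\beta\}$.
Let $M>0$ bound $\|\cA(X-X')\|$ over $X,X'\in\cX$.
Then $\sigma_t\le\bar\sigma$ for all $t$, and for $0<\varepsilon<\bar\sigma$,
\[
\#\{t\ge0:\sigma_t>\varepsilon\}\le\frac{312}{\beta(1-\beta)^2}\left(\frac{\rho DM^2}{\varepsilon^3}+\frac{M^2}{\varepsilon^2}+\frac{\rho D}{\varepsilon}+\Big\lceil\log_2\frac{\bar\sigma}{\varepsilon}\Big\rceil\right).
\]
Furthermore, $\dist(\cA X_{t+1},\cK)\le\sigma_t$ and $\cE_{t+1}\le c\,(\sigma_t+\sigma_t^2/\rho)$, where $c$ depends only on $\alpha$, $\tr(X_\star)$, $\|y_\star\|$ and $D$.
Here $D$ may be replaced by any upper bound on $\sup_t\|y_t-y_\star\|$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:count}.
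The leading term is proportional to $D$, which tends to zero as the warm start $y_0$ approaches a dual solution.
If $\cY_\star$ is bounded, then so is the initial sublevel set of $f$, and $D$ can be taken independent of $\rho$.
Also $\sigma_0^2\le2\rho\alpha\Lambda(y_0)+\|b\|^2$, by comparison with $\psi_0(0,0)$.
The choice $\rho=\varepsilon$ then yields an iterate with $\cE_t=\cO(\varepsilon)$ within $\cO(1/\varepsilon^2)$ iterations.
The corresponding tuned bound in~\cite[Theorem~4]{BALA} is $\cO(1/\varepsilon^4)$.

\section{Limits under Strict Complementarity}\label{sec:lower}

Under strict complementarity, Theorem~\ref{thm:main}(i) gives $T(\varepsilon)=\cO(1/\varepsilon^2)$.
The final clause of~\cite[Theorem~3.1]{AM} promises an $\varepsilon$-accurate iterate within $\cO(1/\varepsilon)$ iterations if Slater's condition and dual uniqueness hold as well.
The next theorem shows that this fails for every choice of parameters.
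By a \emph{run} we mean a sequence of iterates for some choice of eigenvectors and subproblem solutions wherever these are not unique.

\begin{theorem}\label{thm:lower}
Fix any $\rho>0$, $\beta\in(0,1)$, $k_c\ge1$ and $k_p\ge0$.
There is an equality-constrained SDP of order $3k_c+k_p$ that has surjective $\cA$, strictly feasible primal and dual points, a unique dual solution, and strict complementarity, and whose primal solutions all have trace $2+k_p$.
On this SDP, for every $\alpha\ge2(2+k_p)$, there are a constant $c>0$ and a run of USBS such that for all $t\ge1$,
\[
\dist(\cA X_t,\cK)\ge\frac c{\sqrt t},\qquad
\langle b,y_t\rangle-\langle C,X_t\rangle\ge\frac c{\sqrt t},\qquad
f(y_t)-p_\star\ge\frac ct .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}.
Thus the exponent in Theorem~\ref{thm:main}(i) is exact for $q=2$.
For $(k_c,k_p)=(1,0)$ the example has $r_\star=2$, so the hypothesis of part~(ii) cannot be relaxed to $k_c\ge r_\star-1$.

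The construction starts from the following dual problem, with a small constant $\kappa>0$:
\begin{equation}\label{eq:example}
\min\ y^{(1)}+y^{(2)}\quad\text{s.t.}\quad
\Sigma(y):=\begin{pmatrix}y^{(1)}&0&0\\0&y^{(2)}&-\kappa y^{(3)}\\0&-\kappa y^{(3)}&1\end{pmatrix}\succeq0 .
\end{equation}
Its unique solution is $0$, and $f(0,\xi^2,\xi/\kappa)=\xi^2$.
So Slater's condition does not give linear growth of $f$, contrary to~\cite[Lemma~D.3]{AM}, on which the final clause rests.

\section{Related Work}

\paragraph{Spectral bundle methods.}
The method originates with Helmberg and Rendl~\cite{HR}, and Helmberg and Kiwiel~\cite{HK} added sign constraints on the multipliers.
Ding and Grimmer~\cite{DG} proved the primal rates $\cO(1/\varepsilon^6)$ and $\cO(1/\varepsilon^2)$ that~\cite{AM} extends to mixed constraints; see also~\cite{LDZ}.
They further proved linear convergence when $k_c\ge r_\star$, strict complementarity holds, and $\rho$ and $\beta$ are suitably chosen.
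Theorem~\ref{thm:main}(ii) uses their observation that such a model is accurate to second order, and it covers the problems without strict complementarity.
The closest result to Theorem~\ref{thm:main}(i) is the $\cO(1/\varepsilon^3)$ bound for averaged iterates in~\cite[Theorem~5]{BALA}.

\paragraph{Proximal bundle methods.}
The $\cO(1/\varepsilon^3)$ bound on the objective gap is due to Kiwiel~\cite{Kiwiel}, with refinements under growth conditions in~\cite{DR,DiazG}.
For growth order $q$, passing the rate of D\'iaz and Grimmer~\cite{DiazG} through the square root gives the primal exponent $6-8/q$, which exceeds our $3-1/(q-1)$ for every $q>2$.
The one-step estimates in Lemma~\ref{lem:step} come from this literature; see in particular~\cite[Proposition~4.1]{LinZ}.
Geometric progress of null steps for smooth and piecewise smooth objectives is shown in~\cite{LZ26,LinZ}, and we argue similarly in part~(ii).
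Asymptotic primal recovery is studied in~\cite{FK}, and in~\cite{COS} without dual attainment.
Bounds of order $1/\varepsilon^2$ are known for other algorithms, which use the target accuracy in the descent test~\cite{Liang,LZ26} or follow a parameter schedule~\cite{CGAL}.
Our subject is the method with neither feature.

\paragraph{Geometry of descent paths.}
Angle arguments with dimension-dependent constants are used to bound the length of self-contracted curves~\cite{DDDL}.
Our proof of~\eqref{eq:mono} is similar in spirit, and it ends with the standard trace bound on the rank of a matrix~\cite{Alon}.
We are not aware of an earlier monotonicity statement of this kind for bundle methods.

\section{Conclusion}

We showed that the unmodified USBS iterates reach primal and dual accuracy $\varepsilon$, and keep it, after $o(1/\varepsilon^3)$ iterations under strong duality, and after $o(1/\varepsilon)$ iterations when enough eigenvectors are computed.
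We also gave polynomial rates without strong duality, and determined the exact rate under strict complementarity.
We do not know whether the exponent $3-\delta$ is optimal for $q>2$, or whether $K$ must grow exponentially with $m$.

\appendix

\section{Derivations}

\subsection{Penalized Dual Objective}\label{app:pen}

On $\cY$ we have $f(y)=\max_{X\in\cX}\ell_{X,0}(y)$.
Since $\cX$ is compact and convex and contains $X_\star$, the minimax theorem gives
\[
\inf_{y\in\cY}f(y)=\max\{\langle C,X\rangle:X\in\cX,\ \cA X\in\cK\}=p_\star .
\]
For any primal solution $X$ and any $y\in\cY$, direct expansion gives
\begin{equation}\label{eq:split}
f(y)-p_\star=\langle b-\cA X,y\rangle+\langle\cA^*y-C+\Lambda(y)I,X\rangle+(\alpha-\tr(X))\Lambda(y).
\end{equation}
The first two terms on the right are nonnegative.
Taking $X=X_\star$ yields
\begin{equation}\label{eq:dualfeas}
\Lambda(y)\le\frac{f(y)-p_\star}{\alpha-\tr(X_\star)}.
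\end{equation}
In particular, the minimizers of $f$ on $\cY$ are exactly the points of $\cY_\star$.

\subsection{The Subproblem}

Write $\ell_{t+1}:=\ell_{X_{t+1},\nu_{t+1}}$, an affine function with gradient $s_{t+1}$.
Expanding the quadratic $\psi_t$ at its maximizer gives, for all $(X,\nu)$,
\begin{equation}\label{eq:expand}
\psi_t(X,\nu)-\psi_t(X_{t+1},\nu_{t+1})=\ell_{X,\nu}(\ty_{t+1})-\ell_{t+1}(\ty_{t+1})-\frac1{2\rho}\|b-\nu-\cA X-s_{t+1}\|^2 .
\end{equation}

\begin{fact}\label{fact:model}
For every $t$, we have $\ty_{t+1}\in\cY$, $\langle\nu_{t+1},\ty_{t+1}\rangle=0$, and $\hat f_t(\ty_{t+1})=\ell_{t+1}(\ty_{t+1})$.
The convex set $\widehat\cX_{t+1}\subseteq\cX$ contains $X_{t+1}$.
It also contains $\alpha xx^\top$ whenever $\|x\|\le1$ and $x$ lies in the span of the current eigenvectors.
\end{fact}

\begin{proof}
By~\eqref{eq:expand} and first-order optimality, $(X_{t+1},\nu_{t+1})$ maximizes $\ell_{X,\nu}(\ty_{t+1})$ over $\widehat\cX_t\times\rN$.
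Since $\rN$ is a cone, the first three claims follow.
The matrix $X_{t+1}-\bar X_{t+1}$ is positive semidefinite with range inside that of $V_{t+1}$, and $\tr(X_{t+1})\le\alpha$.
So $X_{t+1}\in\widehat\cX_{t+1}$, with $\eta=1$.
For the last claim take $\eta=0$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:count}}

We begin with the effect of a single iteration.
The constants $M$ and $\bar\sigma$ are those of Theorem~\ref{thm:count}, and strong duality is not assumed unless stated.

\begin{lemma}\label{lem:step}
At every iteration, $\|s_{t+1}\|\le\sigma_t\le\bar\sigma$ and $0\le f(y_{t+1})-\ell_{t+1}(y_{t+1})\le2w_t$. Also
\begin{equation}\label{eq:subgrad}
f(y_t)-f(y)\le w_t+\sigma_t\|y_t-y\|\qquad\text{for all }y\in\cY .
\end{equation}
At a descent step, $f(y_t)-f(y_{t+1})\ge\beta w_t$, $w_{t+1}\le3w_t$, and
\begin{equation}\label{eq:fejer}
\|y_{t+1}-y\|^2\le\|y_t-y\|^2+\frac2\rho\big(w_t+f(y)-f(y_t)\big)\qquad\text{for all }y\in\cY .
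\end{equation}
At a null step, $f(\ty_{t+1})-\hat f_t(\ty_{t+1})\ge(1-\beta)w_t$, and
\begin{align}
w_t-w_{t+1}&\ge\min\Big\{\frac{(1-\beta)w_t}2,\ \frac{\rho(1-\beta)^2w_t^2}{2M^2}\Big\},\label{eq:null1}\\
w_t-w_{t+1}&\ge\frac\rho2\|\ty_{t+2}-\ty_{t+1}\|^2.\label{eq:null2}
\end{align}
\end{lemma}

\begin{proof}
Let $e:=f(y_t)-\ell_{t+1}(y_t)\ge0$.
Then $w_t=e+\|s_{t+1}\|^2/(2\rho)$, which gives $\|s_{t+1}\|\le\sigma_t$ and, since $\ell_{t+1}\le f$, also~\eqref{eq:subgrad}.
By Fact~\ref{fact:model}, the predicted decrease in~\eqref{eq:test} is
\[
v:=f(y_t)-\ell_{t+1}(\ty_{t+1})=e+\|s_{t+1}\|^2/\rho\in[w_t,2w_t].
\]
The step is a descent step exactly when $f(\ty_{t+1})-\ell_{t+1}(\ty_{t+1})\le(1-\beta)v$.
This gives the bound on $f(y_{t+1})-\ell_{t+1}(y_{t+1})$ and the first assertion for each kind of step.

At a descent step, $X_{t+1}\in\widehat\cX_{t+1}$ implies
\[
w_{t+1}\le f(y_{t+1})-\ell_{t+1}(y_{t+1})+\|s_{t+1}\|^2/(2\rho)\le3w_t .
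\]
Expanding the square gives $\|y_{t+1}-y\|^2=\|y_t-y\|^2+\frac2\rho(w_t+\ell_{t+1}(y)-f(y_t))$, and~\eqref{eq:fejer} follows.

At a null step, $\psi_{t+1}=\psi_t$.
By Fact~\ref{fact:model}, some $W\in\widehat\cX_{t+1}$ satisfies $\ell_{W,\nu_{t+1}}(\ty_{t+1})=f(\ty_{t+1})$.
Applying~\eqref{eq:expand} to $((1-\gamma)X_{t+1}+\gamma W,\nu_{t+1})$ shows that
\[
w_t-w_{t+1}\ge\gamma(1-\beta)w_t-\frac{\gamma^2M^2}{2\rho}\qquad\text{for all }\gamma\in[0,1].
\]
The choice $\gamma=\min\{1,\rho(1-\beta)w_t/M^2\}$ gives~\eqref{eq:null1}.
For~\eqref{eq:null2}, apply~\eqref{eq:expand} at iteration $t+1$ to $(X_{t+1},\nu_{t+1})$, where the linear term is nonpositive by optimality.

Finally, $w_t$ can increase only at a descent step, and there $w_{t+1}\le3w_t\le3\Delta_0/\beta$.
Hence $\sigma_t\le\bar\sigma$.
\end{proof}

The sum of $w_t$ over all descent steps is at most $\Delta_0/\beta$.
Under strong duality, summing~\eqref{eq:fejer} with $y=y_\star$ therefore shows that $y_t\in\cD$ for all $t$, as claimed in~\eqref{eq:ball}.
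The next lemma bounds the two primal errors.

\begin{lemma}\label{lem:errors}
At every iteration, $\dist(\cA X_{t+1},\cK)\le\sigma_t$ and
\[
|\langle b,y_{t+1}\rangle-\langle C,X_{t+1}\rangle|\le2w_t+\sigma_t\|y_{t+1}\|+\alpha\Lambda(y_{t+1}).
\]
Consequently $\cE_{t+1}\le c_0\big(\Delta_t+w_t+\sigma_t(1+\|y_{t+1}\|)\big)$, where $c_0$ depends only on $\alpha$ and $\tr(X_\star)$.
\end{lemma}

\begin{proof}
The point $\cA X_{t+1}+s_{t+1}=b-\nu_{t+1}$ lies in $\cK$.
Moreover,
\[
\langle b,y_{t+1}\rangle-\langle C,X_{t+1}\rangle=f(y_{t+1})-\ell_{t+1}(y_{t+1})+\langle s_{t+1},y_{t+1}\rangle-\alpha\Lambda(y_{t+1}).
\]
Now use Lemma~\ref{lem:step}, the bound~\eqref{eq:dualfeas}, and $\Delta_{t+1}\le\Delta_t$.
\end{proof}

The following lemma is the main step of the analysis.

\begin{lemma}\label{lem:mono}
For all $t\ge\tau\ge0$, we have $\sigma_t\le\sqrt3\,(200/\beta^2)^{3m+1}\sigma_\tau$.
\end{lemma}

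\begin{proof}
Let $t_1<t_2<\cdots$ be the descent steps.
Put $g_i:=\sigma_{t_i}$, $x_i:=\rho y_{t_i}$ and $x_{i+1}:=\rho y_{t_i+1}$.
This is consistent because null steps do not move the center.
Let $F_i:=\rho f(x_i/\rho)$.
In this notation, Lemma~\ref{lem:step} says that for all indices $u$ and $i$,
\begin{gather}
\|x_{u+1}-x_u\|\le g_u,\qquad F_u-F_{u+1}\ge\tfrac\beta2g_u^2,\label{eq:m1}\\
F_u-F_i\le\tfrac12g_u^2+g_u\|x_u-x_i\|,\label{eq:m2}\\
\|x_{u+1}-x_i\|^2\le\|x_u-x_i\|^2+g_u^2+2(F_i-F_u).\label{eq:m3}
\end{gather}
Set $\theta:=\beta^2/200$ and $L:=3m+1$.
We claim that
\begin{equation}\label{eq:claim}
g_j\le\theta^{-L}g_i\qquad\text{whenever }i\le j.
\end{equation}
The claim implies the lemma.
If $[\tau,t-1]$ contains no descent step, then $\sigma_t\le\sigma_\tau$.
Otherwise, let $t_i$ and $t_j$ be the first and last descent steps in this interval.
Then $g_i\le\sigma_\tau$ and $\sigma_t\le\sqrt3\,g_j$.

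\emph{An inner product bound.}
Fix $j$ with $g_j>0$.
For $i\le j$, define
\[
d_i:=x_i-x_{j+1},\qquad H_i:=F_i-F_{j+1},\qquad Q_i:=\sum_{u=i}^jg_u^2,\qquad n_i:=j-i+1 .
\]
By~\eqref{eq:m1}, $H_i$ is nonincreasing in $i$, $g_j^2\le Q_i\le2H_i/\beta$, and $\|d_i\|^2\le n_iQ_i$.
For $i\le i'\le j$, summing~\eqref{eq:m3} over $u=i',\dots,j$ gives $\|d_i\|^2\le\|d_i-d_{i'}\|^2+Q_{i'}+2n_{i'}H_i$.
Therefore
\begin{equation}\label{eq:angle}
\langle d_i,d_{i'}\rangle\le\tfrac12\|d_{i'}\|^2+\tfrac12Q_{i'}+n_{i'}H_i\le\frac3\beta\,n_{i'}H_i .
\end{equation}

\emph{One direction for each scale.}
Suppose~\eqref{eq:claim} fails for this $j$.
For $l=1,\dots,L$, let $h_l:=\theta^lg_j$, and let $i(l)$ be the largest index $i\le j$ with $g_i\le h_l$.
These indices exist, they are smaller than $j$, and they are nonincreasing in $l$.

Fix $l$ and write $i=i(l)$.
Every term of $Q_i$ except the first exceeds $h_l^2$, so $Q_i\ge(n_i-1)h_l^2\ge n_ih_l^2/2$.
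Also~\eqref{eq:m2} gives $H_i\le h_l^2/2+h_l\|d_i\|$, while $h_l^2\le\beta g_j^2/2\le H_i$.
Hence
\begin{equation}\label{eq:scale}
n_{i(l)}\le\frac{4H_{i(l)}}{\beta h_l^2},\qquad \|d_{i(l)}\|\ge\frac{H_{i(l)}}{2h_l}>0 .
\end{equation}
Let $\Gamma$ be the $L\times L$ Gram matrix of the unit vectors $d_{i(l)}/\|d_{i(l)}\|\in\RR^m$.
For $l>l'$, combining~\eqref{eq:angle} and~\eqref{eq:scale} gives
\[
\Gamma_{ll'}\le\frac3\beta\cdot\frac{4H_{i(l')}}{\beta h_{l'}^2}\cdot H_{i(l)}\cdot\frac{4h_lh_{l'}}{H_{i(l)}H_{i(l')}}=\frac{48}{\beta^2}\,\theta^{\,l-l'} .
\]

\emph{Counting dimensions.}
The positive off-diagonal entries in each row of $\Gamma$ sum to at most $96\theta/(\beta^2(1-\theta))<1/2$.
So all positive entries of $\Gamma$ together sum to at most $3L/2$.
The sum of all entries is nonnegative because $\Gamma\succeq0$, and therefore $\sum_{l,l'}|\Gamma_{ll'}|\le3L$.
Since $|\Gamma_{ll'}|\le1$,
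\[
L^2=(\tr\Gamma)^2\le\rank(\Gamma)\,\|\Gamma\|_{\mathrm F}^2\le3mL .
\]
This contradicts $L=3m+1$.
\end{proof}

Next we count the iterations whose residual has a given size.
Split the run into \emph{cycles} by cutting it after each descent step, and let $\cB(h):=\{t:h<\sigma_t\le2h\}$ for $h>0$.

\begin{lemma}\label{lem:band}
Suppose $G\ge0$ and $\Delta_t\le G$ for all $t\in\cB(h)$.
Then $\cB(h)$ meets at most $1+6\rho G/(\beta h^2)$ cycles.
Each cycle contains at most $12(1-\beta)^{-2}(1+M^2/h^2)$ elements of $\cB(h)$.
\end{lemma}

\begin{proof}
The residual is nonincreasing within a cycle.
Let $\tau$ be the first element of $\cB(h)$, if there is one.
Any later cycle that meets $\cB(h)$ begins with a residual above $h$.
It is therefore immediately preceded by a descent step $t\ge\tau$ with $w_t>h^2/(6\rho)$.
Each such step lowers $f$ by at least $\beta h^2/(6\rho)$, and together they lower it by at most $\Delta_\tau\le G$.
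This proves the first claim.

The elements of $\cB(h)$ in one cycle are consecutive, and their values $w_t$ lie in an interval of length $3h^2/(2\rho)$.
By~\eqref{eq:null1}, successive values differ by at least $\min\{(1-\beta)h^2/(4\rho),\ (1-\beta)^2h^4/(8\rho M^2)\}$.
So there are at most $1+\max\{6/(1-\beta),\ 12M^2/((1-\beta)^2h^2)\}$ of them.
\end{proof}

The last lemma supplies the exponents $q$ and $a$.
Its final assertion is a form of Sturm's error bound~\cite{Sturm}.
We include a proof to cover inequality constraints and unbounded solution sets.

\begin{lemma}\label{lem:growth}
An attainment order always exists.
Under strong duality a growth order exists, and under strict complementarity $q=2$ is a growth order.
\end{lemma}

\begin{proof}
We use two facts from~\cite[Section~2.6]{BCR}.
First, a semialgebraic function of one variable is bounded by a polynomial near $+\infty$.
Applied to the nondecreasing function $u\mapsto\min\{\|y\|:y\in\cY,\ f(y)\le p_\star+1/u\}$, this gives $a$.
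Second, if $\varphi_1,\varphi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\varphi_2$ vanishes wherever $\varphi_1$ does, then $|\varphi_2|^q\le c|\varphi_1|$ for some $q$ and $c$.
Applied to $f-p_\star$ and $\dist(\cdot,\cY_\star)$ on $\cD$, this gives $q$.

Now let $(X_\circ,y_\circ)$ be strictly complementary, and write $\Sigma(y):=\cA^*y-C$.
Let $U$ be an orthonormal basis of the range of $X_\circ$, which equals $\ker\Sigma(y_\circ)$.
Take $y\in\cD$ and put $\Delta:=f(y)-p_\star$.
By~\eqref{eq:dualfeas}, $\Lambda(y)=\cO(\Delta)$.
So the two nonnegative terms in~\eqref{eq:split}, with $X=X_\circ$, are $\cO(\Delta)$.
For $P:=\Sigma(y)+\Lambda(y)I\succeq0$ it follows that $\|PU\|_{\mathrm F}^2\le\|P\|_{\mathrm{op}}\tr(U^\top PU)=\cO(\Delta)$.
Thus $y$ violates the constraints of the polyhedron
\[
\mathcal P:=\{y'\in\cY:\ \langle b-\cA X_\circ,y'\rangle=0,\ \Sigma(y')U=0\}\ni y_\circ
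\]
by $\cO(\sqrt\Delta)$.
The distance to a nonempty polyhedron is at most a constant times the constraint violation~\cite{Hoffman}, so some $y'\in\mathcal P$ has $\|y-y'\|=\cO(\sqrt\Delta)$.
Then $\Sigma(y')\succeq-\cO(\sqrt\Delta)I$, and $\Sigma(y_\circ)$ is positive definite on the orthogonal complement of $U$.
Hence $y'':=(y'+\gamma y_\circ)/(1+\gamma)\in\mathcal P$ satisfies $\Sigma(y'')\succeq0$ for some $0\le\gamma=\cO(\sqrt\Delta)$.
By~\eqref{eq:split}, $y''\in\cY_\star$, and $\|y-y''\|=\cO(\sqrt\Delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}

By~\eqref{eq:subgrad}, $\Delta_t\le w_t+\sigma_tD$.
Together with $\|y_{t+1}\|\le\|y_\star\|+D$ and Lemma~\ref{lem:errors}, this gives the bound on $\cE_{t+1}$.
It also lets us take $G=2h^2/\rho+2hD$ in Lemma~\ref{lem:band}, so that
\[
|\cB(h)|\le\frac{13}\beta\Big(1+\frac{\rho D}h\Big)\cdot\frac{12}{(1-\beta)^2}\Big(1+\frac{M^2}{h^2}\Big).
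\]
Summing over those $h\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ that are smaller than $\bar\sigma$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The plan is the same in all three cases.
We bound $|\cB(h)|$ for $h<\bar\sigma$ and sum over dyadic values of $h$ to bound $J(\varepsilon):=\#\{t:\sigma_t>\varepsilon\}$.
Some $\tau\le J(\varepsilon)$ has $\sigma_\tau\le\varepsilon$, so Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:last}
\sigma_t\le K\varepsilon\qquad\text{for all }t\ge J(\varepsilon).
\end{equation}
Lemma~\ref{lem:errors} then converts this to a bound on $\cE_{t+1}$.
It suffices to obtain $\cE_{t+1}=\cO(\varepsilon)$, since $\varepsilon$ can be rescaled by a constant.

\paragraph{Proving (i).}
By~\eqref{eq:subgrad} and the definition of $q$, we have $\Delta_t\le w_t+\cO(\sigma_t\Delta_t^{1/q})$.
Since $q/(q-1)=1+\delta\le2$ and $\sigma_t\le\bar\sigma$, this gives $\Delta_t=\cO(\sigma_t^{1+\delta})$.
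By Lemma~\ref{lem:band}, $\cB(h)$ meets $\cO(h^{\delta-1})$ cycles and has $\cO(h^{-2})$ elements in each.
Hence $J(\varepsilon)=\cO(\varepsilon^{\delta-3})$.
As $\cE_{t+1}=\cO(\sigma_t)$ by Theorem~\ref{thm:count}, the claim follows from~\eqref{eq:last}.

\paragraph{Proving (ii).}
We show that each cycle contains only $\cO(1)$ elements of $\cB(h)$, uniformly in $h$.
Then $|\cB(h)|=\cO(h^{\delta-1})$, and $J(\varepsilon)=\cO(\varepsilon^{\delta-1})$ because $\delta<1$.

Order eigenvalues decreasingly, with $\lambda_{n+1}:=-\infty$.
Since $k_c\ge r_\star$ and $\cY_\star\cap\cD$ is compact, there is $\gamma>0$ such that $\lambda_{k_c+1}(C-\cA^*y)\le-3\gamma$ on $\cY_\star\cap\cD$.
By part~(i), $\Delta_t\to0$ and $\|\ty_{t+1}-y_t\|\le\sigma_t/\rho\to0$, so $\ty_{t+1}$ approaches this set.
Thus there is $t_0$ such that, at every null step $t\ge t_0$, the matrices $Z:=C-\cA^*\ty_{t+1}$ and $E:=\cA^*(\ty_{t+1}-\ty_{t+2})$ satisfy $\lambda_{k_c+1}(Z)\le-2\gamma$ and $\|E\|_{\mathrm{op}}\le\gamma$.

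Decompose a unit vector as $x=x'+x''$, with $x'$ in the span of the current eigenvectors and $x''$ orthogonal to it.
Then $x'^\top Zx''=0$, and so
\[
x^\top(Z+E)x\le x'^\top(Z+E)x'+2\|E\|_{\mathrm{op}}\|x''\|-\gamma\|x''\|^2\le x'^\top(Z+E)x'+\|E\|_{\mathrm{op}}^2/\gamma .
\]
Both $\alpha x'x'^\top$ and $0$ lie in $\widehat\cX_{t+1}$.
With~\eqref{eq:null2}, we obtain
\[
f(\ty_{t+2})-\hat f_{t+1}(\ty_{t+2})\le\alpha\|E\|_{\mathrm{op}}^2/\gamma\le c_1(w_t-w_{t+1})
\]
for a constant $c_1>0$.
If step $t+1$ is also null, the left side is at least $(1-\beta)w_{t+1}$, and therefore $w_{t+1}\le\frac{c_1}{c_1+1-\beta}\,w_t$.
On $\cB(h)$ the values $w_t$ differ by a factor less than $4$.
So a cycle contains at most $t_0+\cO(1)$ elements of $\cB(h)$.

\paragraph{Proving (iii).}
Taking $G=\Delta_0$ in Lemma~\ref{lem:band} gives $J(\varepsilon)=\cO(\varepsilon^{-4})$, which proves the claim on primal feasibility.

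For the other measures we must allow for unbounded centers.
Put $R:=\varepsilon^{-a}\ge1$, and choose $\hat y\in\cY$ with $f(\hat y)\le p_\star+\varepsilon$ and $\|\hat y\|=\cO(R)$.
Fix $t$ and $i\in\{t,t+1\}$.
Let $\tau$ be the first index in $[0,i]$ with $f(y_\tau)\le f(\hat y)$, or $\tau=i$ if there is none.
Summing~\eqref{eq:fejer} over the descent steps before $\tau$ gives
\[
\|y_\tau-\hat y\|^2\le\|y_0-\hat y\|^2+2\Delta_0/(\rho\beta)=\cO(R^2).
\]
For each descent step $u$ with $\tau\le u<i$, Lemma~\ref{lem:mono} gives
\[
\sigma_t\|y_{u+1}-y_u\|\le\frac{K\sigma_u^2}\rho\le\frac{2K}\beta\big(f(y_u)-f(y_{u+1})\big).
\]
If there are such steps, then $f(y_\tau)\le p_\star+\varepsilon$, so the right sides sum to at most $2K\varepsilon/\beta$.
Hence $\sigma_t\|y_i-\hat y\|=\cO(\sigma_tR+\varepsilon)$.
By~\eqref{eq:subgrad} with $y=\hat y$, and then by Lemma~\ref{lem:errors},
\[
\Delta_t=\cO(\sigma_tR+\varepsilon)\qquad\text{and}\qquad\cE_{t+1}=\cO(\sigma_tR+\varepsilon).
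\]
For $h\ge\varepsilon/R$ we may therefore take $G=\cO(hR)$ in Lemma~\ref{lem:band}, which gives $|\cB(h)|=\cO(R/h^3)$.
Thus $J(\varepsilon/R)=\cO(R^4/\varepsilon^3)$, and by~\eqref{eq:last} we have $\cE_{t+1}=\cO(\varepsilon)$ for all $t\ge J(\varepsilon/R)$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Replacing $(\cA,b,y)$ by $(\sqrt\rho\,\cA,\sqrt\rho\,b,y/\sqrt\rho)$ turns a run with proximal parameter $1$ into a run with proximal parameter $\rho$.
So we take $\rho=1$.
There are no inequalities, and we omit $\nu$.
We first treat $(k_c,k_p)=(1,0)$ and then embed that run in a larger problem.

\subsection{A Single Eigenvector}

Set
\[
B:=\frac{36}\beta,\qquad \kappa:=\Big(\frac\beta{24\sqrt B}\Big)^{1/2},\qquad \xi_0:=\min\Big\{\frac\kappa{24},\frac1{\sqrt{600B}}\Big\}.
\]
Consider the SDP of order $3$ with
\[
\langle C,X\rangle=-X_{33},\qquad \cA X=(X_{11},X_{22},-2\kappa X_{23}),\qquad b=(1,1,0).
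\]
Its dual is~\eqref{eq:example}, with $\Sigma(y)=\cA^*y-C$.
The map $\cA$ is surjective, and $X=I$ and $y=(1,1,0)$ are strictly feasible.
We have $p_\star=0$ and $\cY_\star=\{0\}$.
All primal solutions have trace $2$, and $\mathrm{diag}(1,1,0)$ is strictly complementary.

Let $\alpha\ge4$.
The three terms of $f(y)=(y^{(1)}+\Lambda(y))+(y^{(2)}+\Lambda(y))+(\alpha-2)\Lambda(y)$ are nonnegative.
Using also $\Sigma(y)+\Lambda(y)I\succeq0$, we get
\begin{equation}\label{eq:fbound}
\max\{|y^{(1)}|,|y^{(2)}|,\Lambda(y)\}\le f(y),\qquad f(y)\ge\frac{(\kappa y^{(3)})^2}{1+\Lambda(y)} .
\end{equation}
Start USBS from
\[
y_0=(0,\xi_0^2,\xi_0/\kappa),\qquad \bar X_0=X_0=e_1e_1^\top+uu^\top\ \text{ with }u=(0,1,\xi_0),\qquad V_0=e_1 .
\]
At each step, choose a leading eigenvector supported in one of the two diagonal blocks of $\Sigma$.
Since $k_p=0$, we have $\bar X_t=X_t$.
Define
\[
\xi_t:=\kappa y_t^{(3)},\qquad r_t:=\frac{(X_t)_{23}}{(X_t)_{22}},\qquad \pi_t:=\frac{(X_t)_{22}}{(X_t)_{11}} .
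\]
The ratio $r_t$ measures infeasibility, and $\pi_t$ measures the balance between the two blocks.
The next lemma shows that the balance stays within $\cO(r_t^2)$ of $1$.
Each new eigenvector lies in only one block, so it can receive little weight, and $r_t$ must change slowly.

\begin{lemma}\label{lem:inv}
For every $t\ge0$:
\begin{enumerate}
\item[(a)] $0<\xi_t\le\xi_0$, $f(y_t)\le3\xi_t^2$, and $w_t\le B\xi_t^2$;
\item[(b)] $(X_t)_{11},(X_t)_{22}\in[\frac34,\frac54]$, $\tr(X_t)<3$, and $\xi_t/2\le r_t\le\xi_0$;
\item[(c)] $|\pi_t-1|\le60Br_t^2\le\frac1{10}$;
\item[(d)] $V_t$ is a multiple of $e_1$, or of $(0,1,\zeta)$ for some $\zeta\in[\xi_t/2,\xi_t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $t=0$ we have $f(y_0)=\xi_0^2$, $w_0\le f(y_0)-\psi_0(X_0)=2\kappa^2\xi_0^2$, $r_0=\xi_0$ and $\pi_0=1$.
Assume the statements at $t$.
Write $y=y_t$, $\xi=\xi_t$, $X=X_{t+1}$, $s=s_{t+1}$, $z=\ty_{t+1}$ and $\tilde\xi=\kappa z^{(3)}$.
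Then
\[
s=(1-X_{11},\,1-X_{22},\,2\kappa X_{23}),\qquad z=y-s,\qquad X=\eta X_t+\gamma vv^\top,
\]
where $\eta,\gamma\ge0$ and $v$ is the vector $e_1$ or $(0,1,\zeta)$ from~(d).

\emph{Verifying (b).}
Since $\|s\|\le\sqrt{2B}\,\xi\le\frac14$, both $X_{11}$ and $X_{22}$ lie in $[\frac34,\frac54]$.
By~\eqref{eq:fbound} and $f(y)\le1$,
\[
w_t=f(y)+X_{33}-\langle s,y\rangle+\tfrac12\|s\|^2\ge f(y)-f(y)^2+X_{33}-2\xi X_{23}\ge X_{33}-2\xi X_{23}.
\]
As $X_{23}^2\le\frac54X_{33}$, we have $2\xi X_{23}\le\frac12X_{33}+\frac52\xi^2$.
It follows that
\begin{equation}\label{eq:entries}
X_{33}\le3B\xi^2,\qquad |X_{23}|\le2\sqrt B\,\xi,
\end{equation}
and in particular $\tr(X)<3$.
The ratio $r_{t+1}$ equals $r_t$ if $v=e_1$, and otherwise it is a convex combination of $r_t$ and $\zeta$.
So $\xi/2\le r_{t+1}\le\xi_0$, and $X_{23}>0$.
From $\tilde\xi=\xi-2\kappa^2X_{23}$ and the choice of $\kappa$,
\begin{equation}\label{eq:xi}
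(1-\beta/6)\,\xi\le\tilde\xi\le\xi .
\end{equation}
Since $\xi_{t+1}\in\{\xi,\tilde\xi\}$, we get $0<\xi_{t+1}\le\xi$, and (b) follows.

\emph{Verifying (a).}
A null step keeps the center and does not increase $w_t$, so consider a descent step.
Let $y':=(0,\xi^2,\xi/\kappa)$.
Then
\[
\psi_t(X)\le\ell_{t+1}(y')+\tfrac12\|y'-y\|^2\le\xi^2+\tfrac{25}2\xi^4\le2\xi^2,
\]
so $w_t\ge f(y)-2\xi^2$.
By Lemma~\ref{lem:step} and~\eqref{eq:xi},
\[
f(z)\le(1-\beta)f(y)+2\beta\xi^2\le(3-\beta)\xi^2\le3\tilde\xi^2,\qquad
w_{t+1}\le\frac{3f(y)}\beta\le\frac{9\xi^2}\beta\le B\tilde\xi^2 .
\]

\emph{Verifying (c).}
The gradient of $\psi_t$ at $X$ is $-\Sigma(z)$.
The trace constraint is inactive, so $X$ can be scaled in both directions, and hence
\begin{equation}\label{eq:active}
0=\langle\Sigma(z),X\rangle=z^{(1)}X_{11}+z^{(2)}X_{22}-2\tilde\xi X_{23}+X_{33}.
\end{equation}
If $\gamma=0$, then $r_{t+1}=r_t$ and $\pi_{t+1}=\pi_t$, so (c) persists.
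If $\gamma>0$, then also $v^\top\Sigma(z)v=0$.
This means that either $z^{(1)}=0$ or $|z^{(2)}|=|2\tilde\xi\zeta-\zeta^2|\le2\xi^2$.
By~\eqref{eq:entries} and~\eqref{eq:active}, $|z^{(1)}X_{11}+z^{(2)}X_{22}|\le3B\xi^2$.
In both cases $|z^{(1)}|,|z^{(2)}|\le5B\xi^2$, and so
\[
|\pi_{t+1}-1|=\frac{|z^{(2)}-z^{(1)}-y^{(2)}+y^{(1)}|}{X_{11}}\le\tfrac43(10B+6)\xi^2\le15B\xi^2\le60Br_{t+1}^2 .
\]
The last quantity is at most $60B\xi_0^2\le\frac1{10}$.

\emph{Verifying (d).}
Let $\lambda:=\lambda_{\max}(-\Sigma(z))$.
By~\eqref{eq:active}, $\lambda\ge0$.
Also
\[
\lambda\le\max\{|z^{(1)}|,|z^{(2)}|\}+\tilde\xi\le3\xi^2+\tfrac14+\xi\le\tfrac12 .
\]
An eigenvector for $\lambda$ in the second block is a multiple of $(0,1,\tilde\xi/(1+\lambda))$.
By~\eqref{eq:xi}, its last entry lies in $[\xi/2,\tilde\xi]\subseteq[\xi_{t+1}/2,\xi_{t+1}]$.
\end{proof}

\paragraph{Slow decay.}
If $v=e_1$, then $r_{t+1}=r_t$.
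Otherwise $(X_{t+1})_{11}=\eta(X_t)_{11}$, and therefore
\[
r_{t+1}\ge\frac{\eta(X_t)_{23}}{(X_{t+1})_{22}}=\frac{\pi_t}{\pi_{t+1}}\,r_t .
\]
If $r_{t+1}\le r_t$, then part~(c), with $x:=60Br_t^2\le\frac1{10}$, gives
\[
r_{t+1}^{-2}\le r_t^{-2}\Big(\frac{1+x}{1-x}\Big)^2\le r_t^{-2}(1+5x)=r_t^{-2}+300B .
\]
The resulting inequality is trivial if $r_{t+1}>r_t$.
Hence $r_t\ge(\xi_0^{-2}+300Bt)^{-1/2}$ for all $t$.

\paragraph{The three lower bounds.}
The infeasibility is at least $2\kappa(X_t)_{23}\ge\frac32\kappa r_t$.
By~\eqref{eq:fbound}, $f(y_t)\ge\xi_t^2/2$, and by~\eqref{eq:entries}, $\xi_t\ge3r_{t+1}/(8\sqrt B)$.
These give the first and third bounds of the theorem.

For the duality gap, replace $C$ by $C+\cA^*e_3$ and every $y_t$ by $y_t+e_3$.
Since $b_3=0$, this preserves the slack matrices, the subproblems, the values of $f$, and the primal solutions.
We thus obtain a run on the new SDP with the same matrices $X_t$.
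The gap was at least $-6\xi_t^2\ge-24r_t^2$ before the shift, and the shift adds $2\kappa(X_t)_{23}$.
So the new gap is at least $\frac32\kappa r_t-24r_t^2\ge\frac12\kappa r_t$.

\subsection{Arbitrary Bundle Sizes}

Take the shifted SDP and its run, with $\alpha\ge2(2+k_p)$.
Replace $C$ and $A_i$ by $(C\otimes I_{k_c})\oplus0$ and $(A_i\otimes I_{k_c})\oplus0$, where the trailing block has order $k_p$.
Add $k_p(k_p+1)/2$ equations that fix the trailing block of the variable to $I_{k_p}$.
Their multipliers form a matrix $Y\in\SS^{k_p}$, which enters the dual through the constraint $Y\succeq0$ and the objective term $\tr(Y)$.
So the dual solution is still unique, with $Y=0$.
Surjectivity, strict feasibility and strict complementarity are inherited, and all primal solutions have trace $2+k_p$.

We claim that the larger problem has a run whose state at time $t$ is
\begin{equation}\label{eq:lift}
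(y_t,0),\qquad (X_t\otimes I_{k_c}/k_c)\oplus0,\qquad (V_t\otimes I_{k_c})\oplus I_{k_p}.
\end{equation}
Suppose this holds at $t$.
The partial trace of the leading block maps the larger model set into the small one.
The larger subproblem objective is $\psi_t$ of this partial trace, minus a nonnegative penalty that vanishes when the trailing block is $I_{k_p}$.
Since $\tr(X_{t+1})+k_p<\alpha$, a maximizer is given by the same $\eta$ as in the small run and by
\[
S=\frac{\gamma\|v\|^2}{k_c}I_{k_c}\oplus I_{k_p}.
\]
The new primal iterate is $(X_{t+1}\otimes I_{k_c}/k_c)\oplus I_{k_p}$, and the candidate is $(\ty_{t+1},0)$.
The descent test is therefore the same as in the small run.

The weight $\gamma$ equals $(X_{t+1})_{11}(1-\pi_{t+1}/\pi_t)$ if $v=e_1$, and $(X_{t+1})_{22}(1-\pi_t/\pi_{t+1})$ otherwise.
By Lemma~\ref{lem:inv}, $\gamma\le\frac54\cdot\frac2{11}$ and $\|v\|^2\le2$, so $\gamma\|v\|^2<1$.
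Thus the $k_p$ leading eigenvectors of $S$ span the trailing block, which is retained, while the leading block is aggregated.
Finally, the leading eigenvalue $\lambda$ of the small problem is nonnegative.
So the columns of $V_{t+1}\otimes I_{k_c}$, padded with zeros, are $k_c$ leading eigenvectors of the larger one.
This proves~\eqref{eq:lift} at $t+1$.

The two runs have the same infeasibility, duality gap and value of $f$ at every $t\ge1$, which proves the theorem.\qed

\end{document}
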